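# Better Refinements Make Worse De-mixing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-sufficient ICA (SICA) alternates between reducing a conditional KL divergence and projecting the resulting map onto context-free maps. We ask whether it helps to solve the inner KL problem well, and find that doing so destroys stability. Consider any smooth refinement rule that commutes with translations and sign changes. If it removes more than 8/9 of every small divergence, then some identifiable Gaussian autoregressive sources are unstable for every step size. The constant 8/9 is sharp, and a simple correction of rectified flow attains it. For the original rectified-flow algorithm we give an exact stability criterion. We also exhibit sources, in every dimension, for which this algorithm drives almost every linear mixture towards the rotations that *maximize* the total correlation.

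## 1 Introduction

Temporal dependence can identify independent sources even under non-linear mixing (Hyvärinen and Morioka, 2017). S. Liu (2025) turns this into an algorithm called SICA. One time point is masked, and a *refinement* moves its joint conditional distribution towards the product of the signal-wise conditionals. A least-squares projection then removes the dependence of the refinement on the context, and the procedure is repeated.

That paper proposes two refinements. SICA-WGF takes one Euler step of a Wasserstein gradient flow, and is proved to decrease the total correlation locally. SICA-RF uses rectified flow, and is proved to reduce the inner KL divergence to zero. No guarantee is given for SICA-RF after the projection. The general algorithm asks for a minimizer of the inner problem, so the single Euler step looks like a cheap substitute for an exact solution.

We show that the exact solution is the unreliable one. Gaussian sources under linear mixing suffice to see this, and there the population iteration can be analyzed exactly. We characterize the refinements that keep all such sources stable (Theorem 3.1) and deduce a sharp limit on how well they can solve the inner problem (Theorem 3.2). We then determine when SICA-RF is stable (Theorem 3.3) and, for nearby spectra, where it goes when it is not (Theorem 3.4).

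## 2 From De-mixing Flows to Matrix Iterations

**Notations**: ⟨·⟩ is the average over frequencies ω ∈ [−π, π]. For a matrix Y, diag Y is its diagonal part, Y^off := Y − diag Y, and |Y| is its Frobenius norm. We write [X, Y] := XY − YX.

### 2.1 Gaussian Sources

Let s₁, …, s_d, with d ≥ 2, be independent, centered, stationary Gaussian sequences. Their spectral densities f_i are bounded above and away from zero, and no two are proportional. Define

$$
\nu_i:=\langle 1/f_i\rangle^{-1},\qquad w_i:=\nu_i/f_i,\qquad a_{ij}:=\langle w_i/w_j\rangle .
$$

Here ν_i is the error variance when a masked value of s_i is predicted from all its other values, and w_i is the filter that produces this error. We have ⟨w_i⟩ = 1. By Cauchy–Schwarz, a_ij a_ji > 1 for i ≠ j.

The current signal is z_t = Bs_t, where the invertible matrix B starts as the mixing matrix. Its spectral matrix is F = B diag(f₁, …, f_d) Bᵀ. Write z := z₀, and let C := (z_t)_{t≠0} be the context. The joint conditional of z and the product of its signal-wise conditionals are

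$$
\pi=N(m,\Sigma),\qquad \pi'=N(m',D),
$$

with Σ = ⟨F⁻¹⟩⁻¹ and D = ⟨(diag F)⁻¹⟩⁻¹. The residuals e := z − m and e′ := z − m′ are obtained from (z_t) by the filters ΣF⁻¹ and D(diag F)⁻¹. These are the classical interpolation formulas (Rozanov, 1967). We put μ := m′ − m.

### 2.2 Refinement Rules

A *refinement rule* assigns a map l : ℝᵈ → ℝᵈ, possibly non-linear, to every such pair (π, π′). Let W := l(z) − z be its displacement at z = m + Σ^{1/2}ξ, where ξ is standard normal.

**Assumption 2.1.**

1. The rule commutes with translations and with sign changes of the coordinates, and l is the identity when π = π′.
2. As an element of L², W is a C¹ function of (μ, Σ, D). Its derivative grows at most polynomially in μ, locally uniformly in Σ and D.
3. The mean gains p_i defined below are positive.

The *gains* of the rule at D are

$$
p_i:=\frac{\partial\, \mathbb E[W_i]}{\partial\mu_i},\qquad q_{ij}:=-\frac{\partial\operatorname{Cov}(W_i,z_j)}{\partial\Sigma_{ij}}\quad(i\neq j).
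$$

The moments are taken under π, the derivatives are evaluated at μ = 0 and Σ = D, and Σ_ij and Σ_ji vary together. Thus the rule removes a fraction p_i of a mean error and a fraction q_ij + q_ji of a covariance error. The largest fraction of a small divergence that it leaves is

$$
\chi(D):=\limsup_{\pi\to\pi'}\frac{D_{\rm KL}[\,l_\#\pi\,\Vert\,\pi'\,]}{D_{\rm KL}[\,\pi\,\Vert\,\pi'\,]},
$$

where π ranges over Gaussians. Exact transports, such as optimal transport, the Knothe map and rectified flow, have χ = 0.

We project the displacement onto affine maps by least squares, now also averaging over the context. With step size η, the iteration is

$$
B\mapsto (I+\eta P)B,\qquad P:=\operatorname{Cov}(W,z)\operatorname{Cov}(z)^{-1}.\tag{1}
$$

For all the named rules in this paper, (W, z) is jointly Gaussian. Projecting onto a larger, non-linear family therefore gives the same iteration.

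Diagonal matrices are fixed points. At B = I, the linearization on the off-diagonal entries has the form I − ηM.

- The sources are *stable* if every eigenvalue of M has positive real part. The linearization then has spectral radius below one for small η.
- They are *unstable* if M has a negative eigenvalue. The linearization then has an expanding direction for every η > 0.

A rule is *safe* if all the sources of Section 2.1 are stable.

### 2.3 SICA-RF

SICA-RF projects along whole trajectories, so its iteration differs from (1). The rectified flow (X. Liu et al., 2023) from π to π′ has velocity

$$
v(y,\tau)=\mu+\big(\tau D-(1-\tau)\Sigma\big)\big((1-\tau)^2\Sigma+\tau^2D\big)^{-1}(y-m-\tau\mu).
$$

Differentiation shows that its trajectory from z is

$$
y_\tau=m+\tau\mu+A_\tau e,\qquad A_\tau:=\big((1-\tau)^2I+\tau^2D\Sigma^{-1}\big)^{1/2}.\tag{2}
$$

The pair (ẏ_τ, y_τ) is jointly Gaussian, so the best context-free velocity field is linear. One step of SICA-RF is therefore

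$$
B\mapsto\Psi_1B,\qquad \dot\Psi_\tau=\operatorname{Cov}(\dot y_\tau,y_\tau)\operatorname{Cov}(y_\tau)^{-1}\Psi_\tau,\qquad\Psi_0=I.\tag{3}
$$

We define stability as above, with P := Ψ₁ − I. The original algorithm has η = 1. The step commutes with rescaling and permuting the signals, so for SICA-RF we normalize sources and signals to unit variance.

## 3 Stability of De-mixing Flows

### 3.1 How Well Can a Safe Rule Minimize KL?

**Theorem 3.1 (Safe rules).** *A rule satisfying Assumption 2.1 is safe if and only if, for every D and all i ≠ j,*

$$
\frac{q_{ij}}{p_i}=\frac{q_{ji}}{p_j}\ \ge\ 1.\tag{4}
$$

*If (4) fails, some autoregressive sources of distinct orders are unstable.*

Such sources satisfy the identifiability assumption of S. Liu (2025), so the failure lies in the algorithm. The proof is in Appendix A.2.

The mechanism is as follows. Suppose that d = 2 and that both ratios in (4) equal r. The linearized iteration is then a preconditioned gradient step on the quadratic part of

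$$
\mathrm{TC}-(1-r)\,I(z_1;z_2\mid C),
$$

where TC is the total correlation per time point. The conditional mutual information can be an arbitrarily large multiple of TC. Hence, whenever r < 1, the sources can be a saddle of this function.

One Euler step of the Wasserstein gradient flow, of length s, has p_i = q_ij = s/D_ii. So SICA-WGF is safe. Now take n ≥ 2 steps before projecting, with D = νI and t := s/ν < 1/2. Each step multiplies the mean error by 1 − t and the covariance error by 1 − 2t. By convexity,

$$
q_{ij}=\tfrac12\big(1-(1-2t)^n\big)<1-(1-t)^n=p_i .
$$

A second inner step already makes the rule unsafe. The next theorem gives the corresponding limit for all rules.

**Theorem 3.2 (The 8/9 barrier).** *A rule satisfying Assumption 2.1 with χ(D) < 1/9 for some D is not safe. The corrected rectified flow*

$$
l(z):=z+\tfrac43\,(y_1-z)-\tfrac23\,\big(v(z,0)+v(z,1)\big),\tag{5}
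$$

*used in iteration (1), is safe and has χ(D) = 1/9 for every D.*

Here y₁ is the endpoint of the trajectory (2). The correction costs two extra evaluations of the learned velocity and needs no density-ratio estimator.

### 3.2 Where Does Rectified Flow Go?

**Theorem 3.3 (Stability of SICA-RF).** *Under SICA-RF, the sources are stable if*

$$
\frac1{a_{ij}}+\frac1{a_{ji}}<2\qquad\text{for all } i\neq j,
$$

*and unstable if the reverse strict inequality holds for some pair.*

SICA-WGF needs the geometric mean of a_ij and a_ji to exceed one, which always holds. SICA-RF needs their *harmonic* mean to exceed one. The proof (Appendix A.3) computes the full linearization.

For the global picture we take nearby spectra. Let θ ↦ f^θ be a family of unit-variance spectra that is real-analytic with values in L^∞, with f⁰ non-constant. Let w be the error filter of f⁰, and put

$$
\delta:=\partial_\theta\log f^\theta\big|_{\theta=0},\qquad G:=\langle\delta\,(w-1)\rangle,\qquad V:=\langle\delta^2\rangle-\langle\delta\rangle^2.\tag{6}
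$$

Fix distinct numbers λ₁, …, λ_d, and give source i the spectrum f^{ελ_i}. For orthogonal O, let Γ := O diag(λ₁, …, λ_d) Oᵀ. At B = O, a Taylor expansion gives

$$
\mathrm{TC}=\tfrac12\big\langle\log\det\operatorname{diag}F-\log\det F\big\rangle=\tfrac14\varepsilon^2\langle\delta^2\rangle\,|\Gamma^{\rm off}|^2+O(\varepsilon^3).
$$

The norm and trace of Γ do not depend on O. The leading term is therefore *largest* on

$$
\mathcal M:=\{O\text{ orthogonal}:\ \Gamma_{11}=\dots=\Gamma_{dd}\}.
$$

For d = 2, every entry of such a matrix is ±1/√2. The mean correlation coefficient with the sources is then 1/√2, the worst possible value for uncorrelated outputs.

**Theorem 3.4 (SICA-RF can maximize dependence).** *Let ϱ > 0. For all sufficiently small ε > 0 and Lebesgue-almost every mixing matrix, the iterates (3) behave as follows.*

1. *If G² > V, they eventually stay within distance ϱ of 𝓜.*
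2. *If d = 2 and G² ≠ V, they converge to a fixed point. If G² < V, this fixed point separates the sources.*

In the first case, the algorithm mixes even almost every nearly separated starting point, although each inner problem is solved exactly. The proof (Appendix A.4) shows that the signals decorrelate quickly and then rotate slowly. Symmetry fixes the slow motion up to one constant, and Theorem 3.3 gives its sign.

## 4 Examples

In this section d = 2, a := a₁₂ and b := a₂₁. All examples are computed analytically.

### 4.1 Autoregressive Signals

Let L be the lag operator. Take the autoregressive polynomials

$$
(1-0.8L)^3\qquad\text{and}\qquad(1-0.8L)^3(1-\theta L).
$$

Put γ := −⟨w₁ cos ω⟩ = 7.99104/10.708544 and k := 1 + θ² + 2θγ. Then w₂ = w₁|1 − θe^{iω}|²/k, so a = k/(1 − θ²) and b = (1 + θ²)/k. It follows that

$$
\frac1a+\frac1b-2=\frac{2\theta^2\,(2\gamma^2-1-\theta^2)}{k\,(1+\theta^2)} .
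$$

Since 2γ² > 1.113, these sources are unstable for 0 < |θ| ≤ 1/3. The family has V = 2 and G = 2γ, so the first case of Theorem 3.4 applies. The instability is unchanged if the context is a window of radius at least four (Appendix A.1).

The AR(7) experiment of S. Liu (2025) cannot reveal this instability. Its two spectra are mirror images, which forces a = b > 1.

### 4.2 Notched Noise

The instability can also be fast. Take two flat spectra, and attenuate them by the factors n⁻² and n^{−1/2} on a common symmetric band of relative width 1/n. Normalize both to unit variance. As n → ∞,

$$
\nu_1\to0,\qquad\nu_2\to1,\qquad a\to0,\qquad\nu_1b\to1 .
$$

The matrix (9) of Appendix A.3 becomes triangular in this limit, with a diagonal entry below −1/2. For large n, each SICA-RF step therefore multiplies a small error in the unstable direction by more than 3/2.

## 5 Related Work

The closest work is S. Liu (2025), whose algorithms we analyze. Alternating a non-parametric update with a projection goes back to Babaie-Zadeh and Jutten (2005), who use a single gradient step. We know of no earlier stability or convergence analysis for accurate refinements in this scheme. That a least-squares projection can destabilize an exact update is known in approximate dynamic programming (Tsitsiklis and Van Roy, 1996).

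Reducing ICA stability to 2 × 2 blocks is classical (Amari et al., 1997; see Forré, 2026, for a recent account of local stability). In that theory, instability comes from a mismatched source model, whereas all conditionals are exact here. The Gaussian total correlation is the criterion of Pham (2001).

Rectified flow between Gaussians is known to be linear (see Hertrich et al., 2025). The slow motion in Theorem 3.4 is a double-bracket flow (Chu and Driessel, 1990; Brockett, 1991), run backwards in the unstable case. Our treatment of its critical points follows the standard picture for the squared norm of a moment map (Kirwan, 1984).

## 6 Conclusions

A safe refinement must remove covariance errors at least twice as fast as it removes mean errors on average. An accurate refinement removes both at about the same rate, and this conflict produces the 8/9 barrier.

Our results concern population iterations. The negative results constrain any general-purpose rule satisfying Assumption 2.1, since it must handle linearly mixed Gaussian sources. The positive results, including the safety of (5), are proved only for that model. Rules that see more than the two conditional distributions are not covered.

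## A Missing Proofs

### A.1 Two Expansions

Write s_j for the source value at time zero, and m°, e° for m, e at B = I. Thus s = m° + e°.

**Lemma A.1.** *Let B = I + E with diag E = 0, and put x_ij := ν_j E_ij. Up to O(|E|²), for i ≠ j,*

$$
\Sigma_{ii}=D_{ii}=\nu_i,\qquad\Sigma_{ij}=x_{ij}+x_{ji},\qquad\operatorname{Cov}(\mu_i,s_j)=-(a_{ij}-1)\,x_{ij}.
$$

*Proof.* The contexts of the signals and of the sources generate the same σ-field. Hence m = Bm° and e = Be°, which gives Σ.

Since F_ii = f_i + O(|E|²), the error filter of signal i is w_i + O(|E|²), and D_ii = ν_i + O(|E|²). To first order,

$$
\mu_i=e_i-e_i'=\sum_{j\neq i}E_{ij}\,\big[(w_j-w_i)\text{ applied to source }j\big]_0 .
$$

Its covariance with s_j is E_ij⟨(w_j − w_i)f_j⟩ = x_ij(1 − a_ij). ∎

For autoregressive sources of order at most k, the same proof works with a context window of radius k. Indeed, the filters w_i are supported in that window, and the autocovariance of each signal changes only at second order.

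**Lemma A.2.** *Suppose that, uniformly in frequency, w₁ = w + O(ε) and f₁/f₂ is proportional to eᵘ with u = εδ + O(ε²). Define G and V from δ and w as in (6). Then a := a₁₂ and b := a₂₁ satisfy*

$$
a-1=\varepsilon G+O(\varepsilon^2),\qquad b-1=-\varepsilon G+O(\varepsilon^2),\qquad ab-1=\varepsilon^2V+O(\varepsilon^3).
$$

*Proof.* Expand the identities a = ⟨w₁eᵘ⟩⟨e⁻ᵘ⟩ and ab = ⟨eᵘ⟩⟨e⁻ᵘ⟩. ∎

### A.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* The displacement vanishes when μ = 0 and Σ = D. By Assumption 2.1 and Lemma A.1,

$$
W=\sum_k\mu_kW^k(\xi)+\sum_{k<l}\Sigma_{kl}W^{kl}(\xi)+o(|E|)\quad\text{in }L^2,
$$

where Wᵏ and W^{kl} are the partial derivatives of W.

The vector μ is a centered function of the context, and ξ is independent of the context. Therefore Cov(μ_k W_iᵏ, s_j) = 𝔼[W_iᵏ] Cov(μ_k, s_j). Sign symmetry gives 𝔼[W_iᵏ] = 0 for k ≠ i. It also gives Cov(W_i^{kl}, e°_j) = 0 unless {k, l} = {i, j}. Thus, to first order,

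$$
\operatorname{Cov}(W_i,s_j)=-p_i(a_{ij}-1)x_{ij}-q_{ij}(x_{ij}+x_{ji}).
$$

So M splits into one block for each pair. For the pair (1, 2), put r₁ := q₁₂/p₁ and r₂ := q₂₁/p₂. In the coordinates (x₁₂, x₂₁), the block is

$$
\begin{pmatrix}p_1\nu_2/\langle f_2\rangle&0\\0&p_2\nu_1/\langle f_1\rangle\end{pmatrix}N,\qquad N:=\begin{pmatrix}a-1+r_1&r_1\\ r_2&b-1+r_2\end{pmatrix}.\tag{7}
$$

*Sufficiency.* If r₁ = r₂ = r ≥ 1, then

$$
N=\begin{pmatrix}a&1\\1&b\end{pmatrix}+(r-1)\begin{pmatrix}1&1\\1&1\end{pmatrix}
$$

is positive definite, because ab > 1. Its product with a positive diagonal matrix has positive eigenvalues.

*Necessity.* Suppose that (4) fails at D for the pair (1, 2). We have

$$
\det N=(a-1)(b-1)+r_2(a-1)+r_1(b-1).
$$

When r₁ = r₂ = r, this equals r(ab − 1) + (1 − r)(a − 1)(b − 1). In the setting of Lemma A.2, it follows that

$$
\det N=\begin{cases}\varepsilon G\,(r_2-r_1)+O(\varepsilon^2),&r_1\neq r_2,\\[2pt] \varepsilon^2\big(rV-(1-r)G^2\big)+O(\varepsilon^3),&r_1=r_2=r.\end{cases}\tag{8}
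$$

Let w₁ = w be the average of the constant 1 and a Fejér kernel of high order. Let w₂ be proportional to w(1 + ε(w − 1)), and set f_i := D_ii/w_i. These are autoregressive spectra of different orders, with ν_i = D_ii. In particular, r₁ and r₂ do not depend on w or ε.

Here δ = w − 1, so G = V = ⟨w²⟩ − 1. This is as large as we like. If r₁ ≠ r₂, a small ε of suitable sign makes (8) negative. If r₁ = r₂ < 1, a large G and then a small ε do so.

In both cases (7) has a negative eigenvalue. For the remaining sources, take autoregressions of other orders with ν_i = D_ii. ∎

*Proof of Theorem 3.2.* Replacing l_#π by the Gaussian with the same mean and covariance cannot increase its divergence from π′. For Gaussians, up to higher-order terms,

$$
D_{\rm KL}[\pi\Vert\pi']=\tfrac12\,\mu^\top D^{-1}\mu+\tfrac14\,\big|D^{-1/2}(\Sigma-D)D^{-1/2}\big|^2 .
$$

Perturbing only μ_i, or only Σ₁₂, therefore gives

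$$
\chi(D)\ge(1-p_i)^2,\qquad\chi(D)\ge(1-q_{12}-q_{21})^2 .
$$

If χ(D) < 1/9, then q₁₂ + q₂₁ < 4/3 < p₁ + p₂. This violates (4).

For the rule (5), we have v(z, 0) = m′ − z and v(z, 1) = z − m. Hence

$$
W=\tfrac23\,\mu+\tfrac43\,(A_1-I)\,e,\qquad A_1-I=-\tfrac12(\Sigma-D)D^{-1}+O(|\Sigma-D|^2).
$$

So p_i = q_ij = 2/3, and the rule is safe. To first order it multiplies μ by 1/3 and Σ − D by −1/3. Its output is Gaussian, so χ = 1/9. ∎

### A.3 Proof of Theorem 3.3

*Step 1: normalization.* Put c := ((1 − τ)² + τ²)^{1/2}. At B = I the trajectory is y° = m° + ce°. Its coordinates are independent, with variances

$$
\sigma_i^2:=1-\nu_i+c^2\nu_i\in[\tfrac12,1].
$$

These equal one at τ = 0 and τ = 1.

In this proof, subscripts on y denote coordinates. Let ŷ_i := y_i/σ_i. Dividing row i of Ψ by σ_i turns (3) into the same equation for ŷ. At B = I, its coefficient matrix vanishes and Cov(ŷ) = I. So, to first order in E,

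$$
(\Psi_1)_{12}=\int_0^1\operatorname{Cov}(\dot{\hat y}_1,\hat y_2)\,d\tau .
$$

*Step 2: the perturbed trajectory.* By (2) and Lemma A.1, to first order,

$$
\Delta:=y-y^\circ=Ey^\circ+\tau\mu-\frac{\tau^2}{2c}(\Sigma-D)D^{-1}e^\circ .
$$

Let N be the matrix in (7) with r₁ = r₂ = 1/2, and let (n₁, n₂)ᵀ := N(x₁₂, x₂₁)ᵀ. Thus n₁ = (a − 1)x₁₂ + Σ₁₂/2. Integration by parts gives

$$
(\Psi_1)_{12}=-n_1+\int_0^1(J_{21}-J_{12})\,d\tau,\qquad J_{ij}:=\operatorname{Cov}\big(\Delta_i/\sigma_i,\ \dot{\hat y}^\circ_j\big).
$$

We have cċ = 2τ − 1 and

$$
\dot{\hat y}^\circ_2=\dot c\,\sigma_2^{-3}\big((1-\nu_2)e^\circ_2-c\,\nu_2\,m^\circ_2\big).
$$

This variable is uncorrelated with y°, and μ is uncorrelated with e°. Using Lemma A.1 and the identity (1 − ν₂)/(c²σ₂²) = 1/c² − ν₂/σ₂², we obtain

$$
J_{12}=\frac{2\tau-1}{\sigma_1\sigma_2}\left[\frac{\nu_2}{\sigma_2^2}\Big(\tau(a-1)x_{12}+\tau^2\frac{\Sigma_{12}}2\Big)-\frac{\tau^2\Sigma_{12}}{2c^2}\right].
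$$

The last term cancels in J₂₁ − J₁₂.

The σ_i are even about τ = 1/2. Both τ and τ² have odd part (2τ − 1)/2 about that point. The remaining terms of J₁₂ therefore integrate to ℓ₂n₁, where

$$
\ell_i:=\frac{\nu_i}2\int_0^1\frac{(2\tau-1)^2}{\sigma_i^2\,\sigma_1\sigma_2}\,d\tau,\qquad0<\ell_i\le\tfrac23\nu_i .
$$

Hence (Ψ₁)₁₂ = −(1 + ℓ₂)n₁ + ℓ₁n₂. The block of M for the pair (1, 2) is

$$
\begin{pmatrix}\nu_2&0\\0&\nu_1\end{pmatrix}\begin{pmatrix}1+\ell_2&-\ell_1\\-\ell_2&1+\ell_1\end{pmatrix}\begin{pmatrix}a-\frac12&\frac12\\\frac12&b-\frac12\end{pmatrix}.\tag{9}
$$

*Step 3: the eigenvalues.* The determinant of (9) is

$$
\nu_1\nu_2\,(1+\ell_1+\ell_2)\,\big(ab-\tfrac12(a+b)\big).\tag{10}
$$

If 1/a + 1/b > 2, it is negative, so there is a negative eigenvalue.

If 1/a + 1/b < 2, it is positive. Moreover a, b > 1/2 and (a − ½)(b − ½) > ¼. The trace of (9) is then at least

$$
\nu_2(a-\tfrac12)+\nu_1(b-\tfrac12)-\tfrac12(\nu_2\ell_1+\nu_1\ell_2)\ \ge\ \sqrt{\nu_1\nu_2}-\tfrac23\nu_1\nu_2\ >\ 0,
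$$

because ν_i ≤ 1. Both eigenvalues have positive real part. ∎

### A.4 Proof of Theorem 3.4

Let ν ∈ (0, 1) be the error variance of f⁰. Write B = R^{1/2}O, where R = BBᵀ is the correlation matrix and O is orthogonal. A superscript + denotes the next iterate. Constants do not depend on ε, and we may take ϱ as small as we like.

*Step 1: fast decorrelation.* Cov(Ψ_τ z) and Cov(y_τ) solve the same linear differential equation with the same initial value. Since e is independent of the context,

$$
R^+=\operatorname{Cov}(m')+D .
$$

This matrix has unit diagonal and is bounded below by D. So one step maps every B into a fixed compact set of invertible matrices with unit rows.

Put X := R − I and Y := εΓ. Then F = R^{1/2} f^Y R^{1/2}, where f^Y is defined by the power series of θ ↦ f^θ. By Sections 2.1 and 2.3, Ψ₁ is an analytic function of F. The polar decomposition

$$
\Psi_1R^{1/2}=(R^+)^{1/2}e^{\Omega},\qquad O^+=e^{\Omega}O,
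$$

therefore defines analytic functions X⁺ and Ω of (X, Y), for small Y, with Ω antisymmetric. They commute with conjugation by signed permutation matrices.

At Y = 0 we have μ = 0, Σ = νR, D = νI and Cov(m) = (1 − ν)R. All matrices in (3) are then functions of R, and Ψ₁ is positive definite. Thus Ω = 0 and X⁺ = (1 − ν)X.

For small ε it follows that X⁺ = (1 − ν)X + O(ε) on the compact set. Every orbit eventually satisfies X = O(ε).

*Step 2: slow rotation.* By sign symmetry, the linear terms of X⁺_jl and Ω_jl involve only X_jl and Y_jl. Exchanging j and l shows that Ω has no linear term. Permutation symmetry shows that the linear term of X⁺ is (1 − ν)X + κY^off for a constant κ. Define Ξ by

$$
X=(\kappa/\nu)\,Y^{\rm off}+\varepsilon\,\Xi .
$$

At Ξ = 0, the quadratic term of Ω_jl depends on Y alone. Sign symmetry allows only the monomials Y_jl Y_kk and Y_jk Y_kl. Permutation symmetry and antisymmetry in (j, l) leave only a multiple of (Y_jj − Y_ll)Y_jl. So, for a constant h and bounded Ξ,

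$$
\Xi^+=(1-\nu)\Xi+O(\varepsilon),\qquad\Omega=\varepsilon^2\big(h\,\Omega_0+O(|\Xi|+\varepsilon)\big),\qquad\Omega_0:=[\operatorname{diag}\Gamma,\Gamma].\tag{11}
$$

By analyticity, the first remainder has derivatives O(ε). The second has derivatives O(|Ξ| + ε) in the rotation and O(1) in Ξ. Every orbit eventually satisfies |Ξ| ≤ Kε, for a constant K.

To find h, linearize (11) at B = I. The (j, l) block of M has determinant

$$
\nu h\,\varepsilon^2(\lambda_j-\lambda_l)^2+O(\varepsilon^3).
$$

Compare this with (10), and with (8) at r = 1/2. Writing ℓ for the value of ℓ_i at ε = 0, we get

$$
h=\tfrac12\,\nu\,(1+2\ell)\,(V-G^2).
$$

Until Step 6, assume that h < 0.

*Step 3: the potential.* Let Φ(O) := |diag Γ|². Its derivative along t ↦ e^{tU}O is 2 tr(UᵀΩ₀), so Ω₀ = ½∇Φ. Put H := −½ Hess Φ.

At a critical point, Γ commutes with diag Γ. It is therefore block diagonal, with one block for each value taken by its diagonal. Each such value is the mean of the eigenvalues in its block. In particular, Φ has finitely many critical values. The critical points with one block form 𝓜. Call the set of the others 𝒮.

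Take a common orthonormal eigenbasis of Γ and diag Γ, with eigenvalues λ_u and β_u. Let U_in be the within-block part of an antisymmetric U. Expanding e^U Γ e^{−U} to second order gives

$$
U\cdot HU=\sum_{u,u'}(\beta_u-\beta_{u'})(\lambda_u-\lambda_{u'})\,U_{uu'}^2-\big|\operatorname{diag}[U_{\rm in},\Gamma]\big|^2 .
$$

The sum uses entries in the eigenbasis and involves only pairs in different blocks. So the positive eigenvalues of H at critical points lie in a finite set. Let 2α > 0 be a lower bound for them.

At every point of 𝒮 there is a positive eigenvalue. To see this, choose two blocks with β_u > β_{u′}, and choose eigenvectors in them with λ_u ≥ β_u and λ_{u′} ≤ β_{u′}.

*Step 4: every orbit settles near the critical set.* By (11), eventually

$$
\Phi(O^+)-\Phi(O)=\varepsilon^2\big(2h\,|\Omega_0|^2+O(\varepsilon)\big).
$$

For small ε, crossing from distance ϱ/2 to distance ϱ from the critical set lowers Φ by at least some ϑ > 0 that is independent of ε. Shrink ϑ below the gaps between critical values. Choose a smaller neighborhood of the critical set on which Φ is within ϑ/4 of a critical value.

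For small ε, Φ falls by a fixed amount at every step outside this smaller neighborhood. The orbit therefore returns to it infinitely often. It never returns at a higher critical value, and it returns at a lower one after each crossing.

So there are finitely many crossings. The rotation eventually stays within ϱ of 𝓜 or within ϱ of 𝒮.

*Step 5: almost no orbit stays near 𝒮.* Let 𝒦 be the closed set of states whose forward orbits satisfy |Ξ| ≤ Kε and dist(O, 𝒮) ≤ ϱ at all times. Define

$$
Q_O(U):=U\cdot(H-\alpha)U .
$$

Near 𝒮, the spectrum of H stays at distance at least α/2 from α, and {Q_O > 0} is a non-empty open cone.

Suppose that (Ξ, O) and (Ξ, e^U O) both lie in 𝒦, with |U| < √ϱ and Q_O(U) > 0. Follow both orbits while |U| < √ϱ. By (11) and induction, their Ξ-coordinates differ by O(ε|U|). Hence

$$
U^+=U+\varepsilon^2|h|\,\big(HU+o(1)|U|\big),
$$

where o(1) tends to zero with ϱ and ε. In one step H changes by ε²o(1), because Ω₀ = O(ϱ). Therefore

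$$
Q^+=Q+\varepsilon^2|h|\,\Big(2\alpha Q+2\,|(H-\alpha)U|^2+o(1)|U|^2\Big)\ \ge\ (1+2\alpha|h|\varepsilon^2)\,Q .
$$

So |U| reaches the interval [√ϱ, 2√ϱ] while Q is still positive. At that time |HU| ≥ α√ϱ. On the other hand,

$$
HU=\Omega_0(O)-\Omega_0(e^UO)+O(\varrho)=O(\varrho),
$$

since both rotations are within ϱ of 𝒮. This is a contradiction for small ϱ.

Each slice of 𝒦 with fixed Ξ thus misses an open cone near each of its points. It has no Lebesgue density point, so it is null. By Fubini's theorem, 𝒦 is null.

The step (3) is analytic on each of the two components of the set of invertible matrices with unit rows. At signed permutation matrices, its Jacobian has eigenvalues close to 1 and to 1 − ν. The Jacobian is therefore non-singular almost everywhere, and preimages of null sets are null.

So almost no orbit enters 𝒦. Since eventually |B − O| = O(ε), the first claim follows after shrinking ϱ.

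*Step 6: two sources.* For d = 2, parametrize O by its angle φ. Then

$$
\Phi=\text{const}+\tfrac12(\lambda_1-\lambda_2)^2\cos^22\varphi .
$$

All critical points are non-degenerate. If h > 0, Steps 4 and 5 apply to −Φ, and almost every orbit eventually stays near a signed permutation matrix.

For either sign of h, consider a small box in (Ξ, φ) around a critical point that attracts the field hΩ₀. By (11), the step has Lipschitz constant below one on this box in the norm max(|Ξ|/√ε, |φ|). An orbit that stays in the box therefore converges to the only fixed point in it. If h > 0, that fixed point is the signed permutation matrix itself. ∎
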